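# Active Monotone Classification Beyond the Dominance Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *active monotone classification*, we are given $n$ points in $\mathbb{R}^d$ with hidden binary labels. By probing few labels, we must find a monotone classifier whose error is at most $1+\epsilon$ times the optimum. Tao and Wang (PODS 2021) did so with $O(\frac{w}{\epsilon^2}\log\frac nw\log n)$ probes, where $w$ is the dominance width, and some inputs are known to need $\Omega(w/\epsilon^2)$ probes.

This paper determines which point sets are that hard, and gives an algorithm that exploits the others. Let $w_s$ be the size of the largest subset in which every point dominates fewer than $s$ others. Our polynomial-time algorithm probes $\tilde O(\frac1\epsilon\max_{s\le1/\epsilon^2}w_s/\sqrt s)$ labels, and its cost never exceeds the Tao–Wang bound asymptotically. A lower bound valid for *every* point set shows that the algorithm attains every achievable rate $\epsilon^{-c}$ with $c\ge1$: if algorithms tailored to the point set need only $K/\epsilon^c$ probes for all $\epsilon$, ours needs $\tilde O(K/\epsilon^c)$. On grids and on uniformly random points in any fixed dimension $d\ge2$, with arbitrary labels, the cost falls from $\tilde O(w/\epsilon^2)$ to $\tilde O(w/\epsilon)$. In the plane, this is optimal up to logarithmic factors.

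**Keywords:** Active Learning; Monotone Classification; Kernelization

## 1 INTRODUCTION

Monotone classifiers are used in entity matching, where a point lists the similarity scores of two records and its label, obtained by human inspection, says whether the records match. The worst-case number of inspections is known up to logarithmic factors. However, the coordinates are visible before any label is requested. An algorithm should therefore be judged on the point set it actually receives. We study the problem from this angle, while still making no assumption about the labels.

### 1.1 Problem Definitions

**Active monotone classification.** Let $P$ be a set of $n\ge2$ points in $\mathbb R^d$, each with a hidden label 0 or 1. Write $p\succeq q$ if $p$ is at least $q$ in every coordinate. If also $p\ne q$, then $p$ *dominates* $q$. A classifier $h:\mathbb R^d\to\{0,1\}$ is *monotone* if $p\succeq q$ implies $h(p)\ge h(q)$. Its *error* is the number of points of $P$ on which it differs from the label.

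Let $k^*$ be the least error of a monotone classifier. A monotone classifier is *$(1+\epsilon)$-approximate* if its error is at most $(1+\epsilon)k^*$, and *optimal* if its error is $k^*$. A *probe* reveals one label.

> **Problem 1:** Given $P$ and $\epsilon\in(0,1]$, output a $(1+\epsilon)$-approximate classifier using as few probes as possible.

**The complexity of a point set.** Let $cost^*_P(\epsilon)$ be the least $q$ such that some randomized algorithm making at most $q$ probes solves Problem 1 with probability at least $2/3$ under every labeling of $P$. That algorithm may be designed for $P$ and $\epsilon$, and may use unlimited CPU time. Note that $cost_P^*$ is non-increasing in $\epsilon$.

**Widths.** For an integer $s\ge1$, call $S\subseteq P$ *$s$-sparse* if every point of $S$ dominates fewer than $s$ points of $S$. The *$s$-width* $w_s$ is the size of a largest $s$-sparse subset. Thus $w_1$ is the usual *dominance width* $w$, the size of a largest anti-chain. Define

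$$W_\epsilon=\max_{1\le s\le 1/\epsilon^2}\frac{w_s}{\sqrt s}.\tag{1}$$

We will see that $w\le W_\epsilon\le w/\epsilon$.

**Math conventions.** As in [18], $\log x$ stands for $1+\log_2x$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n$. Symmetric difference is written $\oplus$. For a real function $f$ on points, $f(S)=\sum_{p\in S}f(p)$.

### 1.2 Previous Results

Tao [16] obtained expected error at most $2k^*$ with $O(w\log\frac nw)$ expected probes. The main theorem of Tao and Wang [18] solves Problem 1 with probability at least $1-1/n^2$ using

$$O\Big(\frac w{\epsilon^2}\cdot\log\frac nw\cdot\log n\Big)\tag{2}$$

probes. They also showed that finding an optimal classifier can take $\Omega(n)$ probes. Tao's extended article [17] retains (2) and proves a worst-case lower bound of $\Omega(w/\epsilon^2)$. In terms of $n$, $w$ and $\epsilon$ alone, therefore, only logarithmic factors can be saved.

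General active learning results do not remove the factor $1/\epsilon^2$. Hanneke's bound [11] has leading term of order $w/\epsilon^2$ here. As explained in [17], it needs $k^*$ to be known and may return a non-monotone classifier. Soltani Moakhar et al. [15] obtain relative error for general classes, at a cost quadratic in both $1/\epsilon$ and the disagreement coefficient. Both works spend their most accurate samples on a region isolated for that purpose, and so will we.

In statistics, Han et al. [10] showed that isotonic regression on grids and random designs has risk $\tilde\Theta(n^{-1/d})$ for $d\ge2$. Their guarantee is additive and uses all the labels, but it anticipates the special behavior of those point sets. On the combinatorial side, Fox [8] and Fox and Pham [9] found large mutually incomparable subsets in sparse partial orders. Our lower bound uses a variant of that phenomenon.

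### 1.3 Our Results

Our main result is the following improvement of (2).

**Theorem 1.** *There is an algorithm running in time polynomial in $n$ and $d$ that, with probability at least $1-1/n^2$, solves Problem 1 with a probing cost of*

$$O\Big(w\log\frac nw\log n+\min\Big\{\frac{W_\epsilon}{\epsilon}\log^{1.5}n,\ \ \frac{w+\log n}{\epsilon^2},\ \ k^*\Big\}\Big).$$

The three terms of the minimum play different roles.

- The first is our focus. It bounds the whole cost by $O(\frac{W_\epsilon}{\epsilon}\log^2n)$. The algorithm does not need to know $W_\epsilon$.
- The second ensures that the cost is never asymptotically above (2).
- The third, with $\epsilon<1/n$, yields an optimal classifier in $\tilde O(w)+O(k^*)$ probes. The hard inputs behind the $\Omega(n)$ bound of [18] have $k^*=\Theta(n)$.

Our second result is a lower bound that applies to each point set individually.

**Theorem 2.** *Let $P$ be any point set and $s\ge1$ any integer. Put $\epsilon=1/\sqrt s$ and $\lambda=W_\epsilon\sqrt s/w_s\ge1$. Then*

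$$cost^*_P(\epsilon)=\Omega\Big(\frac{w_s}{\lambda^2\log^6n}\Big).$$

For the same $\epsilon$, Theorem 1 gives $\tilde O(\lambda w_s)$. The bounds therefore meet whenever $s$ attains the maximum in (1), or comes within a polylogarithmic factor of it. This settles all rates $\epsilon^{-c}$ with $c\ge1$.

**Corollary 3.** *For every point set $P$ and every $c\ge1$,*

$$\sup_{0<\epsilon\le1}\ \epsilon^c\cdot cost^*_P(\epsilon)=\tilde\Theta\Big(\max_{s\ge1}\frac{w_s}{s^{c/2}}\Big).$$

*Moreover, if $cost^*_P(x)\le K/x^c$ for all $x\in[\epsilon,1]$, then the cost bound in Theorem 1 is $O(K\log^8n/\epsilon^c)$.*

The corollary does not cover exponents $c<1$, and we do not claim optimality for every individual pair $(P,\epsilon)$. For an arbitrary pair, taking $c=1$ and $K=cost^*_P(\epsilon)$ puts our cost within a factor $\tilde O(1/\epsilon)$ of optimal. On several natural families, the bounds do match at every $\epsilon$.

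**Corollary 4.**

*(a) Fix $d\ge2$. Let $P$ be a grid $\{1,\dots,M\}^d$, or let it consist of $n$ independent draws from a fixed bounded density on $[0,1)^d$. Then (with high probability in the random case) $w=\tilde\Theta(n^{1-1/d})$, and the cost bound in Theorem 1 is $\tilde O(w/\epsilon)$ under every labeling.*

*(b) For those point sets with $d=2$, we have $cost^*_P(\epsilon)=\tilde\Theta(\min\{n,w/\epsilon\})$ for all $\epsilon$.*

*(c) For each $c$ in a dense subset of $[1,2]$, there are arbitrarily large planar point sets with $cost^*_P(\epsilon)=\tilde\Theta(\min\{n,w/\epsilon^c\})$ for all $\epsilon$.*

For example, take random points in the unit square and $\epsilon=n^{-1/4}$. Then $w/\epsilon^2=\tilde\Theta(n)$, whereas the true complexity is $\tilde\Theta(n^{3/4})$.

Theorem 1 rests on a reduction that confines the problem to $O(k^*)$ points.

**Theorem 5.** *Let $T\ge1$ be an integer. With probability at least $1-1/(2n^2)$, using time polynomial in $n,d,T$ and*

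$$O\Big(w\log\frac nw\log n+\min\{Tw\log n,\ k^*\}\Big)$$

*probes, we can find monotone classifiers $h_-\le h_+$ such that:*

- *they disagree on at most $10k^*$ points of $P$;*
- *every optimal classifier $h^*$ satisfies $h_-(p)\le h^*(p)\le h_+(p)$ for all but at most $3k^*/2^T$ points $p\in P$.*

We call the set of points where $h_-$ and $h_+$ disagree the *kernel*. With $2^T\ge4n$ there are no exceptional points, so $O(w\log^2n)$ probes determine every optimal classifier outside the kernel. This is a label-efficient analogue of the Nemhauser–Trotter kernel for vertex cover [13] and of its approximate version by Bhore and Chan [3].

## 2 PRELIMINARIES

**Up-sets.** An *up-set* of $S\subseteq P$ is a set $U\subseteq S$ such that $q\in U$, $p\in S$ and $p\succeq q$ imply $p\in U$. When $S$ is not named, it is $P$. Up-sets are closed under union and intersection. They are exactly the sets $\{p\in P:h(p)=1\}$ with $h$ monotone, and we identify $U$ with the smallest monotone classifier equal to 1 on $U$.

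Put $y(p)=1$ if $p$ has label 1, and $y(p)=-1$ otherwise. If $n_1$ points have label 1, then

$$err(U)=n_1-y(U).$$

Optimal up-sets are thus the maximizers of $y(U)$.

**Subroutines.** A *chain* is a totally ordered subset. We use three published results.

**Lemma 6 ([18]).** *Each of the following takes polynomial time.*

1. *Partition $P$ into $w$ chains $C_1,\dots,C_w$ (Lemma 6 of [18], based on [6]).*
2. *Given $S\subseteq P$ and $f:S\to\mathbb R$, find an up-set $U$ of $S$ maximizing $f(U)$ (Theorem 4 of [18]; this is the maximum closure problem [14]).*
3. *With $O(w\log\frac nw\log n)$ probes, find an up-set that has error at most $2k^*$ with probability at least $1-1/n^4$ (Theorems 2–4 of [18] with $\epsilon=1$, and the first remark after Theorem 2 there).*

**Growth of the $s$-width.**

**Lemma 7.** *For all positive integers $s$ and $j$, we have $w_s\ge\min\{s,n\}$ and $w_{js}\le jw_s$.*

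*Proof.* Any set of at most $s$ points is $s$-sparse. For the second claim, list a $js$-sparse set so that each point comes after those it dominates, and place the points one at a time into $j$ classes. The current point dominates fewer than $js$ points, so some class contains fewer than $s$ of them. Place it in that class. Every class ends up $s$-sparse. □

In particular $w_s\le sw$, which gives $W_\epsilon\le w/\epsilon$.

**Probabilistic tools.** Throughout, $\sigma$ denotes a vector of independent uniform signs. The following facts are standard [4].

- *(Bernstein)* A sum of independent mean-zero variables in $[-1,1]$, with total variance at most $m$, exceeds $\alpha m$ in absolute value with probability at most $2e^{-\alpha^2m/3}$, for $0<\alpha\le1$.
- *(Bounded differences)* Suppose a function of $t$ independent variables changes by at most $b$ when one variable changes. Then it exceeds its mean by more than $b\sqrt{t\ln(1/\delta)}$ with probability at most $\delta$.
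- *(Maximal inequality)* If $\mathcal F$ is a finite set of vectors of squared length at most $b$, then $\mathbf E\max_{f\in\mathcal F}|\langle\sigma,f\rangle|\le\sqrt{2b\ln(2|\mathcal F|)}$.
- *(Symmetrization)* For independent $X_j$ and a finite class of functions, $\mathbf E\max_f|\sum_j(f(X_j)-\mathbf Ef(X_j))|\le2\,\mathbf E\max_f|\sum_j\sigma_jf(X_j)|$.
- *(Contraction)* For fixed $a_j\in[-b,b]$ and a finite set of vectors, $\mathbf E\max_f|\sum_j\sigma_ja_jf_j|\le b\,\mathbf E\max_f|\sum_j\sigma_jf_j|$.

## 3 A KERNEL OF SIZE $O(k^*)$

This section proves Theorem 5.

### 3.1 The Rationale

Start from a 2-approximate up-set $U_0$. We repeatedly remove from its bottom a part whose estimated average of $y$ is at most $1/2$. The removed points include a constant fraction of mistakes of $U_0$, so there are only $O(k^*)$ of them. The points lying outside an optimal up-set have average at most 0, so they can survive only through estimation error.

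We will keep that error proportional to a potential that halves in every round, at an amortized cost of $O(\log n)$ probes per chain per round. The final set gives $h_-$. The mirror-image procedure gives $h_+$.

### 3.2 The Algorithm

**Samples.** As in [18], we sample the chains $C_1,\dots,C_w$ at geometrically varying rates. An *interval* is a set of consecutive points of one chain. Let $m=\lceil c_0\log n\rceil$ for a large constant $c_0$. The *scales* are $m,2m,4m,\dots$, ending with the first one that is at least $n$.

For each scale $\ell$, form $\Sigma_\ell$ by including every point independently with probability $m/\ell$. No label is probed yet. Define $y_\ell(p)=\frac\ell m\,y(p)$ for $p\in\Sigma_\ell$, and $y_\ell(p)=0$ otherwise. Note that $y_m=y$.

By Bernstein's inequality and a union bound, the following holds with probability at least $1-1/(4n^2)$. For every scale $\ell$ and every interval $J$ with $|J|\le\ell$,

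$$|y_\ell(J)-y(J)|\le\ell/64\qquad\text{and}\qquad|J\cap\Sigma_\ell|\le2m.\tag{3}$$

The rest of the analysis assumes (3) and is deterministic, so the samples may be reused adaptively.

**States.** State $j$ consists of an up-set $U_j$ and a number $r_{i,j}\ge0$ for each chain $C_i$. Initially $r_{i,0}=0$. The *depth* of $p\in U_j\cap C_i$ is its rank in $U_j\cap C_i$, the lowest point having rank 1. For such $p$, define

$$\hat y_j(p)=y_\ell(p),\quad\text{where $\ell$ is the smallest scale with }\ell\ge\max\{r_{i,j},\ \text{depth of }p\}.$$

Computing $\hat y_j(p)$ requires a probe only if $p\in\Sigma_\ell$. No point is probed twice.

**Rounds.** For $j=1,\dots,T$, do the following.

1. Compute $\hat y_{j-1}$.
2. By Lemma 6, find an up-set $U_j\subseteq U_{j-1}$ maximizing $\hat y_{j-1}(U_j)-|U_j|/2$.
3. Let $Z_j=U_{j-1}\setminus U_j$ and $z_{i,j}=|Z_j\cap C_i|$. Set

$$r_{i,j}=(r_{i,j-1}+z_{i,j})/4.\tag{4}$$

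Write $Z=U_0\setminus U_T$. Unrolling (4) gives $r_{i,j}\le|C_i|$, so the required scales exist. It also gives

$$\sum_{j=0}^T\sum_{i=1}^wr_{i,j}\le|Z|/3.\tag{5}$$

### 3.3 Correctness of the Algorithm

**Lemma 8.** *If $J\subseteq U_j\cap C_i$ is an interval whose points have depth at most $b$ in state $j$, then $|\hat y_j(J)-y(J)|\le(b+r_{i,j})/16$.*

*Proof.* The points of $J$ using scale $\ell$ form an interval of size at most $\ell$. Their total error is zero if $\ell=m$, and at most $\ell/64$ otherwise, by (3). Every scale above $m$ that is used is less than $2\max\{b,r_{i,j}\}$. These scales sum to at most $4\max\{b,r_{i,j}\}$. □

**Lemma 9.** *Every optimal up-set $U^*$ satisfies $|U_T\setminus U^*|\le|U_0\setminus U^*|/2^T$.*

*Proof.* Let $E_j=U_j\setminus U^*$ and $e_{i,j}=|E_j\cap C_i|$. The set $E_j\cap C_i$ consists of the $e_{i,j}$ lowest points of $U_j\cap C_i$. Call chain $i$ *live* in state $j$ if $e_{i,j}>0$, and define

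$$\Psi_j=\sum_{i\text{ live in state }j}(e_{i,j}+r_{i,j}).$$

Since $\Psi_0=|E_0|$ and $\Psi_T\ge|E_T|$, it suffices to show $\Psi_j\le\Psi_{j-1}/2$.

Suppose chain $i$ is live in state $j$. Then it was live in state $j-1$, and $z_{i,j}=e_{i,j-1}-e_{i,j}\le e_{i,j-1}$. By (4),

$$\sum_{i\text{ live in state }j}r_{i,j}\le\Psi_{j-1}/4.\tag{6}$$

Moreover, the points of $E_j\cap C_i$ had depth at most $e_{i,j-1}$ in state $j-1$. Summing Lemma 8 over the chains live in state $j$ gives

$$\hat y_{j-1}(E_j)-y(E_j)\le\Psi_{j-1}/16.$$

The optimality of $U^*$ implies $y(E_j)=y(U_j\cup U^*)-y(U^*)\le0$. The set $U_j\cap U^*$ was a candidate in Step 2, so $\hat y_{j-1}(E_j)\ge|E_j|/2$. Hence $|E_j|\le\Psi_{j-1}/8$. Adding (6) yields $\Psi_j\le\frac38\Psi_{j-1}$. □

**Lemma 10.** *At least $|Z|/5$ points of $Z$ have label 0.*

*Proof.* The set $U_{j-1}$ was also a candidate in Step 2, so $\hat y_{j-1}(Z_j)\le|Z_j|/2$. The points of $Z_j\cap C_i$ have depth at most $z_{i,j}$ in state $j-1$. By Lemma 8,

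$$y(Z_j)\le\frac{|Z_j|}2+\frac1{16}\Big(|Z_j|+\sum_ir_{i,j-1}\Big).$$

Summing over $j$ and using (5), we get $y(Z)\le(\frac12+\frac1{16}+\frac1{48})|Z|=\frac7{12}|Z|$. The number of label-0 points in $Z$ is $(|Z|-y(Z))/2\ge\frac5{24}|Z|$. □

### 3.4 The Probing Cost

**Lemma 11.** *The $T$ rounds make $O(mw\log\frac nw+\min\{mwT,|Z|\})$ probes.*

*Proof.* Fix a chain $C_i$ and a scale $\ell$. State $j$ uses this scale on $C_i$ only if $r_{i,j}\le\ell$, and only for points of depth at most $\ell$.

Split the states with $r_{i,j}\le\ell$ into maximal runs of consecutive indices. During a run $j_1,\dots,j_2$, the points using scale $\ell$ lie in one interval of size at most $\ell+\sum_{j_1<j\le j_2}z_{i,j}$. Cutting it into pieces of size at most $\ell$ and applying (3), we see that it contains at most

$$4m+\sum_{j_1<j\le j_2}2mz_{i,j}/\ell$$

points of $\Sigma_\ell$. Charge $4m$ to state $j_1$, and $2mz_{i,j}/\ell$ to each later state $j$ of the run.

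Now add the charges over the scales. Only $O(\log|C_i|)$ scales are ever used on $C_i$, so state 0 pays $O(m\log|C_i|)$. Consider a state $j\ge1$ and write $r=r_{i,j}$.

- It starts a run only if $r\le\ell<r_{i,j-1}\le4r$. This happens for at most two scales, and only if $m<4r$. These charges total $O(\min\{m,r\})$.
- Since $z_{i,j}\le4r$, its other charges total at most $\sum_{\ell\ge\max\{m,r\}}8mr/\ell\le16\min\{m,r\}$.

Finally, sum over chains and states, using (5) and the concavity bound $\sum_i\log|C_i|\le w\log\frac nw$. □

### 3.5 Proof of Theorem 5

Obtain $U_0$ from Lemma 6. With probability at least $1-1/(2n^2)$, we have both $err(U_0)\le2k^*$ and (3). Run the algorithm and put $A=U_T$.

Next, reverse the order and flip all labels. Complementation maps the up-sets of the old instance to those of the new one, and preserves errors. Property (3) is unaffected. Run the algorithm on the new instance from $P\setminus U_0$, and let $B$ be the complement of its output. Then $A\subseteq U_0\subseteq B$, and $A$ and $B$ are up-sets of the original instance.

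The label-0 points of $U_0\setminus A$ and the label-1 points of $B\setminus U_0$ are distinct mistakes of $U_0$. Lemma 10 therefore gives $|B\setminus A|\le5\,err(U_0)\le10k^*$. By Lemma 9, every optimal $U^*$ satisfies

$$|A\setminus U^*|+|U^*\setminus B|\le\frac{|U_0\oplus U^*|}{2^T}\le\frac{err(U_0)+err(U^*)}{2^T}\le\frac{3k^*}{2^T}.\tag{7}$$

Take $h_-=A$ and $h_+=B$. The cost follows from Lemmas 6 and 11. □

## 4 CLASSIFICATION INSIDE THE KERNEL

On a set of size $O(k^*)$, an additive approximation is enough. We first bound the sample size that this requires, and then prove Theorem 1.

### 4.1 Up-Sets Against Random Signs

For $S\subseteq P$, define the Rademacher complexity

$$Rad(S)=\mathbf E\max_{V\text{ up-set of }S}|\sigma(V)|.$$

The $s$-width controls this quantity because it gives every up-set a short approximate description. The proof is a sampling argument in the style of Clarkson and Shor [5]. Say that a set $F$ *covers* $p$ if $p\succeq q$ for some $q\in F$.

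**Lemma 12.** *For every $V\subseteq P$ and every integer $s\ge1$, some $F\subseteq V$ with $|F|\le6w_s/s$ covers all but at most $6w_s$ points of $V$. For $s=1$, it can be chosen to cover all of $V$.*

*Proof.* Mark each point of $V$ independently with probability $1/s$. Let $F$ be the set of minimal marked points. For $s=1$, this set covers $V$.

Let $\deg(p)$ be the number of points of $V$ dominated by $p$. A point $p\in V$ belongs to $F$ with probability at most $\frac1se^{-\deg(p)/s}$, and is uncovered with probability at most $e^{-\deg(p)/s}$. The points with $\deg(p)<js$ form a $js$-sparse set, so by Lemma 7 there are at most $jw_s$ of them. Hence

$$\sum_{p\in V}e^{-\deg(p)/s}\le\sum_{j\ge1}jw_se^{-(j-1)}<3w_s.$$

The sum of $s|F|$ and the number of uncovered points thus has expectation below $6w_s$. Choose an outcome that does not exceed the expectation. □

**Lemma 13.** *For every $S\subseteq P$ and $\epsilon\in(0,1]$, we have $Rad(S)\le2\sqrt{w|S|}$ and*

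$$Rad(S)=O\Big(W_\epsilon\log^{1.5}n+\sqrt{\epsilon|S|\,W_\epsilon\log n}\Big).$$

*Proof.* An up-set meets $S\cap C_i$ in a suffix. By Doob's $L^2$ maximal inequality, the largest absolute suffix sum of $\sigma$ has expectation at most $2\sqrt{|S\cap C_i|}$. Summing over the chains and applying Cauchy–Schwarz proves the first bound.

For the second, we use chaining [7]. Write $W=W_\epsilon$, and let $2^L$ be the largest power of two not exceeding $\min\{n,1/\epsilon^2\}$. For $0\le j\le L$, we have

$$2^j\le w_{2^j}\le W2^{j/2}.\tag{8}$$

For each up-set $V$ of $S$, apply Lemma 12 with $s=2^j$, and let $V_j$ be the set of points of $S$ covered by the resulting $F$. Then $V_0=V$, $V_j\subseteq V$, and $|V\setminus V_j|\le6W2^{j/2}$. As $V$ varies, $V_j$ takes at most $(n+1)^{6W2^{-j/2}}$ values. By (8), $W2^{-j/2}\ge1$. Now write

$$\sigma(V)=\sum_{j<L}\big(\sigma(V_j)-\sigma(V_{j+1})\big)+\sigma(V_L).$$

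The $j$-th difference is the inner product of $\sigma$ with a vector of squared length $O(W2^{j/2})$. That vector ranges over $\exp(O(W2^{-j/2}\log n))$ possibilities. By the maximal inequality, the expected maximum absolute value of this difference is $O(W\sqrt{\log n})$. There are at most $\log n$ differences.

Likewise, the last term contributes $O(\sqrt{|S|\,W2^{-L/2}\log n})$. If $1/\epsilon^2\le n$, then $2^{-L/2}\le\sqrt2\epsilon$ and we are done. Otherwise $W\ge w_n/\sqrt n=\sqrt n$ and $|S|2^{-L/2}\le\sqrt{2n}$, so the last term contributes $O(W\sqrt{\log n})$. □

### 4.2 The Algorithm

We choose the sample size by simulating random signs, following the data-dependent bounds of [2, 12]. This avoids computing any $w_s$.

**Lemma 14.** *Given $Q\subseteq P$ and $\epsilon\in(0,1]$, with probability at least $1-1/(2n^2)$ we can find an up-set $V$ of $Q$ whose value $y(V)$ is within $\epsilon|Q|/20$ of the maximum, using*

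$$O\Big(\min\Big\{\frac{W_\epsilon}\epsilon\log^{1.5}n,\ \ \frac{w+\log n}{\epsilon^2},\ \ |Q|\Big\}\Big)$$

*probes and time polynomial in $n$, $d$ and $1/\epsilon$.*

*Proof.* For each power of two $t\le|Q|$, fix a partition of $Q$ into nonempty parts $Q_1,\dots,Q_t$, each of size at most $2|Q|/t$. Draw $p_j$ uniformly from $Q_j$, independently for each $j$. Define

$$\rho_t=\frac1t\,\mathbf E\,Rad(\{p_1,\dots,p_t\}),\qquad\tilde y(V)=\sum_{j:\,p_j\in V}|Q_j|\,y(p_j).$$

*Accuracy.* The estimate $\tilde y(V)$ is unbiased. By symmetrization and contraction, $\max_V|\tilde y(V)-y(V)|$ has expectation at most $4\rho_t|Q|$, where $V$ ranges over the up-sets of $Q$. Changing one $p_j$ alters this maximum by at most $4|Q|/t$. Suppose that

$$\rho_t\le\epsilon/320\qquad\text{and}\qquad t\ge c_1\log n/\epsilon^2\tag{9}$$

for a large constant $c_1$. By bounded differences, the maximum is then at most $\epsilon|Q|/40$ with probability at least $1-1/(4n^2)$. In that event, a maximizer of $\tilde y$ is a valid answer.

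*Choice of $t$.* The number $\rho_t$ does not depend on the labels. It is the mean of a variable in $[0,1]$ that can be sampled with two calls to Lemma 6(2), one for $\sigma$ and one for $-\sigma$. With $O(\log n/\epsilon^2)$ trials per $t$ and no probes, we estimate every $\rho_t$ within $\epsilon/1000$, with total failure probability at most $1/(4n^2)$.

Take the smallest $t\ge c_1\log n/\epsilon^2$ whose estimate is at most $\epsilon/500$. It satisfies (9). Draw fresh points $p_1,\dots,p_t$, probe them, and maximize $\tilde y$. If no such $t$ exists, probe all of $Q$ and maximize $y$.

*Cost.* By Lemma 13, every $t$ above a threshold

$$t^*=O\Big(\frac{\log n}{\epsilon^2}+\min\Big\{\frac w{\epsilon^2},\ \frac{W_\epsilon}\epsilon\log^{1.5}n\Big\}\Big)$$

has $\rho_t\le\epsilon/1000$ and passes the test. The cost is therefore $O(\min\{t^*,|Q|\})$. Finally, Lemma 7 gives $W_\epsilon\ge\sqrt{\min\{n,\lfloor1/\epsilon^2\rfloor\}}$. Hence $\min\{|Q|,\log n/\epsilon^2\}=O(\frac{W_\epsilon}\epsilon\log n)$, and the stated bound follows. □

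### 4.3 Proof of Theorem 1

We compute the up-sets $A\subseteq B$ of Theorem 5 and put $Q=B\setminus A$. For every up-set $V$ of $Q$, the set $A\cup V$ is an up-set of $P$. Let $U^*$ be optimal. By (7), the choice $V=U^*\cap Q$ gives

$$err(A\cup V)\le k^*+3k^*/2^T.\tag{10}$$

**Case 1: $\epsilon\le w/n$.** Use $T=\lceil\log_2(4n)\rceil$, probe all of $Q$, and return the best $A\cup V$. It is optimal by (10), because errors are integers. The cost is $O(w\log\frac nw\log n+k^*)$. This is the claimed bound, since the other two terms of the minimum are at least $w/\epsilon\ge n\ge k^*$.

**Case 2: $\epsilon>w/n$.** Use $T=\lceil\log_2(6/\epsilon)\rceil=O(\log\frac nw)$, so that the kernel costs $O(w\log\frac nw\log n)$ probes. Obtain $V$ from Lemma 14. By (10) and $|Q|\le10k^*$,

$$err(A\cup V)\le k^*+\frac{\epsilon k^*}2+\frac{\epsilon|Q|}{20}\le(1+\epsilon)k^*.$$

The two probing costs add up to the claimed bound, and the failure probabilities add up to at most $1/n^2$. Since $1/\epsilon<n$, the time is polynomial in $n$ and $d$. □

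## 5 A LOWER BOUND FOR EVERY POINT SET

This section proves Theorem 2. Fix $P$, $s$ and $\epsilon=1/\sqrt s$.

### 5.1 The Proof Framework

Call $X\subseteq P$ *convex* if $p\succeq x\succeq q$, with $p,q\in X$ and $x\in P$, implies $x\in X$. For a convex $X$, let $X^\uparrow$ be the set of points outside $X$ that dominate some point of $X$. The *default labels* are 1 on $X^\uparrow$ and 0 on all other points outside $X$.

By convexity, no point of $X$ dominates a point of $X^\uparrow$. Thus, for every up-set $V$ of $X$, the set $V\cup X^\uparrow$ is an up-set of $P$ that agrees with all the default labels.

As a first use, let $X$ be a largest anti-chain. Give it uniformly random labels, and use the default labels elsewhere. Then $k^*=0$, and an algorithm that leaves a point of $X$ unprobed succeeds with probability at most $1/2$. Therefore

$$cost^*_P(\epsilon)\ge w.\tag{11}$$

The general bound replaces the single points of the anti-chain with groups. It follows from two lemmas, proved in the next two subsections.

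**Lemma 15.** *There is a convex set $X$ with $w_s/(11\log n)\le|X|\le w_s$ that can be partitioned into groups of size at most $2s$, so that points in different groups are incomparable.*

**Lemma 16.** *Let $X$ be as in Lemma 15, and put $\beta=20(\epsilon+4\,Rad(X)/|X|)$. If $\beta\le1/2$, then $cost^*_P(\epsilon)\ge|X|/(150s\beta^2)$.*

We have $\epsilon|X|\le w_s/\sqrt s\le W_\epsilon$, so Lemma 13 gives $Rad(X)=O(W_\epsilon\log^{1.5}n)$. Substituting $W_\epsilon=\lambda w_s/\sqrt s$ and the lower bound on $|X|$ yields

$$s\beta^2=O(\lambda^2\log^5n).$$

If $\beta\le1/2$, Lemma 16 gives $cost^*_P(\epsilon)=\Omega(w_s/(\lambda^2\log^6n))$. Otherwise $s=O(\lambda^2\log^5n)$, and the same bound follows from (11) and $w\ge w_s/s$. This proves Theorem 2.

### 5.2 Proof of Lemma 15

The lemma is a variant of Lemma 7 of Fox and Pham [9], which also loses a logarithmic factor. We need convexity and a cap on the group sizes, so we give a direct proof using the isolation idea of [19].

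Take an $s$-sparse set of size $w_s$. It has fewer than $sw_s$ dominance pairs, so at most half of its points are dominated by $2s$ or more of its points. Delete those points, and call the remainder $S$.

For $p\in S$, let $b(p)=|\{q\in S:p\succeq q\}|$, which lies in $[1,n]$. For some power of two $D$, at least $w_s/(2\log n)$ points have $D\le b(p)<2D$. Mark each point of $S$ independently with probability $1/(2D)$. Call $p\in S$ *isolated* if exactly one marked $q$ satisfies $p\succeq q$. A point with $D\le b(p)<2D$ is isolated with probability

$$\frac{b(p)}{2D}\Big(1-\frac1{2D}\Big)^{b(p)-1}\ge\frac1{2e}.$$

Fix a marking with at least $w_s/(11\log n)$ isolated points.

For each marked $q$, let $H_q$ be the set of isolated points $p\succeq q$. These sets partition the isolated points, and $|H_q|\le2s$. Points of $H_q$ and $H_{q'}$ are incomparable when $q\ne q'$, since otherwise the higher point would lie above both $q$ and $q'$.

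It remains to achieve convexity. Let $\bar H_q$ be the set of $x\in P$ with $p\succeq x\succeq p'$ for some $p,p'\in H_q$. Each $\bar H_q$ is convex. A relation $x\succeq x'$ between points of $\bar H_q$ and $\bar H_{q'}$ would give one between points of $H_q$ and $H_{q'}$. Hence these sets are disjoint and mutually incomparable.

List $\bar H_q$ so that each point comes after those it dominates, and let the first $|H_q|$ points form a group. Each group is convex. Their union $X$ is convex as well, because comparable points of $X$ lie in the same group. Its size is the number of isolated points. □

### 5.3 Proof of Lemma 16

We use Assouad's method [1]. Let $G_1,\dots,G_g$ be the groups, and put $N=|X|$. Draw independent uniform signs $\tau_1,\dots,\tau_g$. Given these, draw each $y(p)\in\{-1,1\}$, for $p\in G_i$, independently with mean $\mu(p)=\beta\tau_i$. Use the default labels outside $X$. The union $X^+$ of the groups with $\tau_i=1$ is an up-set of $X$.

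Consider an algorithm that makes at most $q$ probes and succeeds with probability at least $2/3$ on every labeling. Let $U$ be its output, and put $\Gamma=|(U\cap X)\oplus X^+|$. We bound $\mathbf E\Gamma$ from both sides.

**A good classifier is close to $X^+$.** Let $\Delta$ be the maximum of $|y(V)-\mu(V)|$ over the up-sets $V$ of $X$. Symmetrization, conditionally on the $\tau_i$, gives $\mathbf E\Delta\le2\,Rad(X)$.

The up-set $X^+\cup X^\uparrow$ errs only inside $X$, so $k^*\le err(X^+\cup X^\uparrow)\le N$. When the algorithm succeeds, $err(U)\le err(X^+\cup X^\uparrow)+\epsilon N$. Counting only the errors inside $X$, we get $y(X^+)-y(U\cap X)\le\epsilon N$. Consequently

$$\beta\Gamma=\mu(X^+)-\mu(U\cap X)\le\epsilon N+2\Delta.$$

When the algorithm fails, $\Gamma\le N$. Therefore

$$\mathbf E\Gamma\le\frac N3+\frac{\epsilon N+4\,Rad(X)}\beta=\frac N3+\frac N{20}<\frac{2N}5.\tag{12}$$

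**Few probes cannot locate $X^+$.** Let $q_i$ be the expected number of points of $G_i$ probed, so that $\sum_iq_i\le q$. The *transcript* of a run consists of the algorithm's random bits and the answers it receives. Let $\mathcal D_i^+$ and $\mathcal D_i^-$ be its laws given $\tau_i=1$ and $\tau_i=-1$.

Fix the other signs. A new probe in $G_i$ then contributes $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$ to the Kullback–Leibler divergence, and any other probe contributes nothing. Given only $\tau_i=1$, the expected number of probes in $G_i$ is at most $2q_i$. The chain rule and convexity of the divergence give $\mathrm{KL}(\mathcal D_i^+\|\mathcal D_i^-)\le6\beta^2q_i$. By Pinsker's inequality, the two laws are within total variation distance $\beta\sqrt{3q_i}$.

The transcript determines $U$. Each point of $G_i$ therefore lies in $(U\cap X)\oplus X^+$ with probability at least $\frac12(1-\beta\sqrt{3q_i})$. By Cauchy–Schwarz and $\sum_i|G_i|^2\le2sN$,

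$$\mathbf E\Gamma\ge\frac N2-\frac\beta2\sum_i|G_i|\sqrt{3q_i}\ge\frac N2-\frac\beta2\sqrt{6qsN}.$$

Together with (12), this gives $\beta\sqrt{6qsN}\ge N/5$, that is, $q\ge N/(150s\beta^2)$. □

## 6 CONCLUSIONS

The dominance width describes the worst case of active monotone classification, while the sequence $w_1,w_2,\dots$ gives finer information about an individual point set. For every point set and every $c\ge1$, it determines the best bound of the form $K/\epsilon^c$ up to logarithmic factors, and one polynomial-time algorithm attains all these bounds. For grids and random points, the saving over the worst case is a factor of about $1/\epsilon$.

Exponents $c<1$ remain open. In particular, we do not know whether $\tilde O(w/\epsilon)$ is optimal for grids in three or more dimensions.

## A PROOF OF COROLLARY 3

Stop the algorithm of Theorem 1 if it exceeds its bound of $O(\frac{W_\epsilon}\epsilon\log^2n)$ probes. It still succeeds with probability at least $3/4$, so $cost^*_P(\epsilon)=O(\frac{W_\epsilon}\epsilon\log^2n)$. For $s\le1/\epsilon^2$ and $c\ge1$, we have $\epsilon^{c-1}w_s/\sqrt s\le w_s/s^{c/2}$. This proves the upper bound on the supremum.

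For the lower bound, let $s$ maximize $w_s/s^{c/2}$. Every $j\le s$ satisfies

$$\frac{w_j}{\sqrt j}=\frac{w_j}{j^{c/2}}\,j^{(c-1)/2}\le\frac{w_s}{\sqrt s}.$$

Thus Theorem 2 applies with $\lambda=1$. At $\epsilon=1/\sqrt s$, it gives $\epsilon^c\,cost^*_P(\epsilon)=\tilde\Omega(w_s/s^{c/2})$.

For the last claim, let $s$ attain the maximum in (1). Then $1/\sqrt s\in[\epsilon,1]$, and Theorem 2 again applies with $\lambda=1$. The hypothesis yields $w_s=O(Ks^{c/2}\log^6n)$. Since $s\le1/\epsilon^2$, we get $W_\epsilon=O(K\epsilon^{1-c}\log^6n)$. Substituting into $O(\frac{W_\epsilon}\epsilon\log^2n)$ finishes the proof. □

## B PROOF OF COROLLARY 4

**Part (a).** Cut $[0,1)^d$ into $M^d$ equal half-open cells, where $M=\lfloor n^{1/d}\rfloor$. Let $b$ be the largest number of points in a cell. A rescaled grid has $b=1$. For random points, $b=O(\log n)$ with high probability, by a Chernoff bound.

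A chain meets at most $dM$ cells, so it has at most $bdM$ points. Since $w$ chains cover $P$, we have $w=\Omega(n^{1-1/d}/b)$.

Given $s\le n$, merge the cells into blocks of $a=\lceil s^{1/d}\rceil$ cells per side, truncated at the boundary. The blocks split into at most $d\lceil M/a\rceil^{d-1}$ diagonals in direction $(1,\dots,1)$. On a diagonal, every point of a later block dominates every point of an earlier block. An $s$-sparse set therefore has at most $ba^d$ points in the last block it meets, and fewer than $s$ in all the earlier ones together. Hence

$$w_s=O(b\,n^{1-1/d}s^{1/d}).$$

This bound is trivial for $s>n$. As $d\ge2$, it gives $w\le W_\epsilon=O(b\,n^{1-1/d})=\tilde O(w)$ for every $\epsilon$. Now apply Theorem 1.

**Part (b).** Let $s=\min\{n,\lfloor1/\epsilon^2\rfloor\}$. If $s\ge b$, use blocks of $a=\lfloor\sqrt{s/b}\rfloor$ cells per side, each holding at most $s$ points. Distinct blocks on an anti-diagonal are incomparable, so the points on each anti-diagonal form an $s$-sparse set. There are at most $2\lceil M/a\rceil$ anti-diagonals, whence $w_s=\Omega(\sqrt{ns/b})$. If $s<b$, use $w_s\ge w$ instead.

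In both cases $w_s=\tilde\Omega(\sqrt{ns})$. Part (a) then gives $\lambda=\tilde O(1)$, and Theorem 2 yields

$$cost^*_P(\epsilon)\ge cost^*_P(1/\sqrt s)=\tilde\Omega(\min\{n,\sqrt n/\epsilon\}).$$

Part (a) and the trivial bound $n$ give the matching upper bound.

**Part (c).** Fix integers $a\ge b\ge2$. Let $P_0$ be a single point. Build $P_{j+1}$ from $a$ layers, each consisting of $b$ mutually incomparable copies of $P_j$, with every layer dominating all earlier ones. This can be done in the plane by placing the layers along a diagonal and the copies within a layer along an anti-diagonal. The set $P=P_L$ has $n=(ab)^L$ and $w=b^L$.

Let $s=(ab)^j$ with $j\le L$. The copies of $P_j$ in $P$ have $s$ points each, and are ordered like the points of $P_{L-j}$. An anti-chain of copies shows $w_s\ge sb^{L-j}$. The copies also split into $b^{L-j}$ chains of copies, and an $s$-sparse set has fewer than $2s$ points in each, as in Part (a). So $w_s\le2sb^{L-j}$.

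Put $c=2\ln a/\ln(ab)$. Since $w_s$ is non-decreasing, $w_s=\Theta(ws^{c/2})$ for all $s\le n$, with constants depending on $a$ and $b$. As $c\ge1$, we have $\lambda=O(1)$ for all such $s$. Theorems 1 and 2 now give $cost^*_P(\epsilon)=\tilde\Theta(\min\{n,w/\epsilon^c\})$. These values of $c$ are dense in $[1,2]$. □
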